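# Gradient-Norm Lower Bounds for Star-Convex Functions via Centers of Dilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suh, Roh, and Ryu derive convergence rates from conservation laws in coordinates dilated about a center. Their function-value rates use the convexity inequality only at a minimizer, whereas their gradient-norm rate for OGM-G uses it at the terminal point. We show that the minimizer alone is not enough. On $L$-smooth star-convex functions in high dimension, with the center at distance $R$, the optimal worst-case squared gradient norm after $N$ gradient evaluations is $\Theta(L^2R^2/N^3)$, against $\Theta(L^2R^2/N^4)$ for convex functions. If every point is also within distance $w$ of a valid center, it is $\Theta(L^2R^2/N^4+L^2\min\{w,R/N\}^2/N)$. For star-convex functions with a Lipschitz Hessian, the optimal exponent is $24/7$. With any larger fixed number of Lipschitz derivatives it is $18/5$, up to logarithmic factors. These rates are for methods that stay in the span of past gradients. The lower bounds also hold for all deterministic first-order methods, and for damped second-order ODEs with bounded gradient coefficient.

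## 1. Introduction

Convex minimization has two known acceleration mechanisms. Nesterov's method (AGM) reduces function values, and OGM-G reduces gradient norms. Suh, Roh, and Ryu (2022) analyze both by dilating the coordinates about a point $X_c$ and deriving a conservation law. For AGM they take $X_c$ to be a minimizer. For OGM-G they take the terminal point $X(T)$, and their Appendix B calls this choice essential to the analysis.

In this work, we ask whether that choice is a feature of one proof or of the problem. Could another argument, or another method, achieve the same gradient-norm rates with the center at a minimizer? If not, how accurately must the center be placed? We answer the first question negatively with a lower bound, and we answer the second up to universal constants.

### 1.1 Preliminaries and notation

A function $f\colon\mathbb R^d\to\mathbb R$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. We do not assume convexity, and the dimension $d$ is unrestricted. The starting point is $X_0=0$. The letter $C$ denotes positive universal constants whose value may change between occurrences.

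**Centers.** Write
$$D_f(c,x)=f(c)-f(x)-\langle\nabla f(x),c-x\rangle .$$
We call $c$ a *center* of $f$ if $D_f(c,x)\ge0$ for all $x$. Thus $f$ is convex if every point is a center, and *star-convex* if some minimizer is a center.

For the AGM ODE $\ddot X+\frac3t\dot X+\nabla f(X)=0$ of Su, Boyd, and Candès (2016), dilating about any point $c$ gives the law of Suh et al.,
$$t^2\big(f(X)-f(c)\big)+\tfrac12\|t\dot X+2(X-c)\|^2+\int_0^t2s\,D_f(c,X(s))\,ds=2\|X_0-c\|^2. \tag{1}$$
So the rate $f(X(t))-f_\star\le2\|X_0-X_\star\|^2/t^2$ needs only star-convexity. Their law for the OGM-G ODE gives
$$\|\nabla f(X(T))\|^2\le 4\big(f(X_0)-f_\star\big)/T^2$$
when $X(T)$ is a center. Running the two ODEs in sequence gives the bound $8\|X_0-X_\star\|^2/T^4$.

**Function classes.** Let $\mathcal F(L,\Delta,R,w)$ consist of the $L$-smooth functions such that:

- some minimizer $X_\star$ is a center, with $\|X_0-X_\star\|\le R$ and $f(X_0)-f_\star\le\Delta$;
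- every point lies within distance $w$ of a center.

Here $w\in[0,\infty]$ and $\Delta,R>0$, and one of $\Delta,R$ may be infinite. The value $w=0$ gives convex functions, and $w=\infty$ gives star-convex functions.

**Methods and flows.** We consider three models.

- An *$N$-step span method* chooses points $x_k\in X_0+\operatorname{span}\{\nabla f(x_j):j<k\}$ for $0\le k\le N$ and outputs $x_N$. The coefficients may be random and may depend on $f$ in any way.
- An *$N$-query deterministic method* queries $(f,\nabla f)$ at $N$ arbitrary, adaptively chosen points and outputs an arbitrary point. It is defined in every dimension.
- A *flow* is a continuous curve on $[0,T]$ satisfying
$$X(t)=X_0-\int_0^tk(t,s)\nabla f(X(s))\,ds,\qquad |k(t,s)|\le2(t-s),$$
for a measurable scalar kernel $k$, which may depend on $f$.

Solutions of $\ddot X+\gamma(t)\dot X+\beta(t)\nabla f(X)=0$ from rest, with $\gamma\ge0$ and $0\le\beta\le2$, are flows with $k(t,s)=\beta(s)\int_s^t\exp(-\int_s^u\gamma)\,du$. Resetting the velocity to zero only truncates this integral. Hence the AGM ODE, the OGM-G ODE, and their concatenation are flows.

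### 1.2 Prior work

For convex functions, Nesterov (2012) observed that AGM followed by gradient descent gives $\|\nabla f\|^2=O(N^{-3})$. Replacing gradient descent with OGM-G (Kim and Fessler, 2021) gives $O(N^{-4})$, which matches the lower bound of Nemirovsky (1992). Recent work improves the constant (Kim, Ryu, and Das Gupta, 2026), proves exact optimality among fixed-step methods (Grimmer, Jo, and Park, 2026), and studies unknown horizons (Vernimmen and Glineur, 2026). All of it assumes convexity.

Star-convexity was introduced by Nesterov and Polyak (2006). Function-value acceleration survives under it, using a line search (Nesterov, Gasnikov, Guminov, and Dvurechensky, 2021; Hinder, Sidford, and Sohoni, 2020) or randomization (Wang and Wibisono, 2023). For reaching $\|\nabla f\|\le\epsilon$, the two-phase approach gives $\widetilde O(\epsilon^{-2/3})$ evaluations (Jin, 2020). To our knowledge, the best previous lower bound was the $\Omega(\epsilon^{-1/2})$ inherited from convex quadratics.

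For general nonconvex functions, the optimal exponent of $1/\epsilon$ is $2$ (Carmon, Duchi, Hinder, and Sidford, 2020). With Lipschitz second or third derivatives, the exponents $7/4$ and $5/3$ are achievable (Carmon et al., 2017; Li and Lin, 2023). Zhou (2026) matched them by a block-chain construction, improving on Carmon et al. (2021). Zhang et al. (2026) treat randomized methods. Our nonconvex chain uses the potential of Carmon et al. (2021) and a variant of Zhou's blocking idea. The new step in the lower bounds is to embed this chain in a function with many centers.

### 1.3 Contribution

Define
$$G=\min\Big\{\Delta,\frac{LR^2}{N^2}\Big\},\qquad \mathcal E_N=\frac{LG}{N^2}+\frac{L\min\{G,Lw^2\}}{N}. \tag{2}$$
Our main result is that the optimal worst-case squared gradient norm of $N$-step span methods on $\mathcal F(L,\Delta,R,w)$ is $\Theta(\mathcal E_N)$, with universal constants (Theorems 3.1 and 4.1). The lower bound also covers deterministic methods, and flows with $\sqrt L\,T\le N$.

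We then show that no fixed order of smoothness restores the convex rate (Theorem 5.1). The optimal numbers of gradient evaluations for span methods to reach $\|\nabla f\|\le\epsilon$ are as follows.

| Lipschitz derivatives | Convex (known) | Star-convex (this paper) |
|---|---|---|
| order $1$ | $\Theta(\epsilon^{-1/2})$ | $\Theta(\epsilon^{-2/3})$ |
| orders $1,2$ | $\Theta(\epsilon^{-1/2})$ | $\Theta(\epsilon^{-7/12})$ |
| orders $1,\dots,p$, fixed $p\ge3$ | $\Theta(\epsilon^{-1/2})$ | $\widetilde\Theta(\epsilon^{-5/9})$ |

## 2. Hard instances from two chains

Our hard functions have two blocks of variables. The first is a convex quadratic whose value cannot be made small in $N$ steps. For a quadratic $q$ with minimum value zero, $D_q(y_\star,y)=q(y)$. The remaining error is therefore a surplus in the convexity inequality at the minimizer. We spend this surplus on a nonconvex second block, which is made harmless before the surplus runs out.

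Say that $f$ has a *chain of length $m$* if there are subspaces $\{0\}=V_0\subset\dots\subset V_m$ with $\nabla f(V_k)\subseteq V_{k+1}$ for $k<m$.

**Lemma 2.1.** *Let $f\colon\mathbb R^d\to\mathbb R$ be $L$-smooth with a chain of length $m\ge5N$.*

1. *Every $N$-step span method outputs a point of $V_m$.*
2. *For every $N$-query deterministic method there is a linear isometry $U\colon\mathbb R^d\to\mathbb R^{d+N+1}$ such that its output $u$ on $f\circ U^\top$ satisfies $U^\top u\in V_m$.*
3. *Every flow with $\sqrt L\,T\le N$ stays within $2^{-m}\|\nabla f(0)\|/L$ of $V_m$.*

The first two parts are standard. All three are proved in Appendix A. Passing from $f$ to $f\circ U^\top$ preserves membership in every class considered in this paper.

Fix integers $K\ge4$ and $M\ge1$, and reals $\alpha,r\ge1$. Set $n=KM$.

**The convex chain.** For $y\in\mathbb R^n$, let $\bar y_i=y_i$ for $i<n$ and $\bar y_n=y_n/\sqrt n$. Define
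$$q(y)=\frac{(\bar y_1-\alpha)^2}{2n}+\frac12\sum_{i=1}^{n-1}(\bar y_{i+1}-\bar y_i)^2,\qquad \tau(y)=\frac{y_n}{\alpha\sqrt n}.$$
The minimizer $y_\star$ has all $\bar y_i=\alpha$. Hence $\tau(y_\star)=1$ and $\|y_\star\|^2\le2\alpha^2n$. Writing $\bar v_n=\bar v_1+\sum_i(\bar v_{i+1}-\bar v_i)$ and applying Cauchy–Schwarz gives
$$D_q(y+v,y)\ge\frac{\alpha^2}{4n}\tau(v)^2. \tag{3}$$
The vector $v$ with $\bar v_i=n+i-1$ satisfies $\|v\|\le3n^{3/2}$ and $\langle\nabla q(y),v\rangle=\bar y_n-\alpha$. Together with (3), this shows
$$\tau(y)\le\tfrac12\quad\Longrightarrow\quad q(y)\ge\frac{\alpha^2}{16n}\quad\text{and}\quad\|\nabla q(y)\|\ge\frac{\alpha}{6n^{3/2}}. \tag{4}$$

**The nonconvex chain.** For $x\in\mathbb R^n$, let $\bar x_0=1$. For $i\ge1$, let $\bar x_i=x_i/\sqrt M$ if $M$ divides $i$, and $\bar x_i=x_i$ otherwise. Write $s_j=\bar x_{jM}$ and define
$$H(x)=\frac12\sum_{i=1}^n(\bar x_i-\bar x_{i-1})^2+\frac1M\sum_{j=1}^K\Upsilon(s_j),\qquad \Upsilon(s)=\int_1^s\frac{t^2(t-1)}{1+t^2/r^2}\,dt .$$

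**Lemma 2.2.** *Let $\eta=10^{-4}$. If $|s_{K-1}|,|s_K|\le\eta$, then $\|\nabla H(x)\|\ge\eta/(2M^{3/2})$.*

The proof is in Appendix B.

**The reachable region.** Let $V_k$ be the set of pairs $(x,y)$ in which both vectors are supported on the first $k$ coordinates. Let $m=\lfloor n/2\rfloor$. Since $\Upsilon'(0)=0$, these subspaces form a chain of length $m$ for $H(x)+q(y)$.

Let $\mathcal N$ be the set of points within distance $\eta$ of $V_m$. Since $m<(K-1)M$, every point of $\mathcal N$ satisfies the hypothesis of Lemma 2.2. It also satisfies $\tau(y)<1/4$.

Finally, fix a $C^\infty$ function $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.

## 3. Lower bound with nearby centers

**Theorem 3.1.** *There is a universal $c_0>0$ with the following property. For all $L,\Delta,R,w$ and $N\ge1$, some $C^\infty$ function $f\in\mathcal F(L,\Delta,R,w)$ in dimension $O(N)$ satisfies*
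$$\|\nabla f\|^2\ge c_0\,\mathcal E_N$$
*at the output of every $N$-step span method, and at every point of every flow with $\sqrt L\,T\le N$. The same bound holds at the output of every $N$-query deterministic method, with $f$ depending on the method.*

### 3.1 Confining the nonconvexity to a thin tube

Take $M=r=1$. Up to an additive constant, $H=Q+h$, where
$$Q(x)=\frac12\sum_{i=1}^n(\bar x_i-\bar x_{i-1})^2+\frac12\|x\|^2,\qquad h(x)=-\sum_{i=1}^n\int_0^{x_i}\frac{t+t^2}{1+t^2}\,dt .$$
The quadratic $Q$ is $1$-strongly convex and $\|\nabla Q(0)\|=1$. So its minimizer $\hat x$ has $\|\hat x\|\le1$, and $\|\nabla Q(x)\|\ge\|x\|-1$. The remainder satisfies
$$\|\nabla h\|\le2\sqrt n,\qquad |h(x)|\le2\sqrt n\,\|x\|,\qquad\|\nabla^2h\|\le C .$$
Set $\rho=4(4+\|\chi'\|_\infty)\sqrt n$ and define
$$F(x,y)=Q(x)+q(y)+P(x,y),\qquad P(x,y)=\chi(\tau(y))\,\chi(\|x\|/\rho)\,h(x).$$

**Lemma 3.2.** *There is a universal $\alpha_0\ge1$ such that the following hold whenever $\alpha\ge\alpha_0n$.*

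1. *$\|\nabla^2F\|\le C$.*
2. *The point $z_\star=(\hat x,y_\star)$ is a minimizer and a center. Moreover, $\|z_\star\|^2\le3\alpha^2n$ and $F(0)-F(z_\star)\le\alpha^2/n$.*
3. *Every $(x,y)$ with $\|x\|\ge C\sqrt n$ is a center.*
4. *The subspaces $V_0,\dots,V_m$ form a chain for $F$, and $\|\nabla F\|\ge\eta/2$ on $\mathcal N$.*

*Proof.* On the support of $P$ we have $\|x\|\le\rho/2$ and $\tau\le1/2$. Regarding $P$ as a function of $(x,\tau)$, we obtain
$$|P|+|\partial_\tau P|\le Cn,\qquad \|\nabla_xP\|\le(2+\|\chi'\|_\infty)\sqrt n. \tag{5}$$
As a function of $(x,y)$, the product of the two cutoffs has gradient $O(n^{-1/2})$ and Hessian $O(n^{-1})$. The product rule gives part 1.

Off the support of $P$, the function $F$ equals $Q+q$, which is minimized at $z_\star$. On the support, (4) and (5) give
$$F-F(z_\star)\ge\frac{\alpha^2}{16n}-Cn>0$$
for large $\alpha_0$. So $z_\star$ is the minimizer. The two bounds in part 2 follow from $\|\hat x\|\le1$, $F(z_\star)\ge0$, and $F(0)=\frac12+\frac{\alpha^2}{2n}$.

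Next let $c$ be a point with $P(c)=0$, let $z$ be arbitrary, and write $c-z=(u,v)$. If $z\notin\operatorname{supp}P$, then $D_F(c,z)=D_{Q+q}(c,z)\ge0$. If $z\in\operatorname{supp}P$, then (3), (5), and Young's inequality give
$$\begin{aligned}D_F(c,z)&\ge\frac12\|u\|^2+\frac{\alpha^2}{4n}\tau(v)^2-Cn-C\sqrt n\,\|u\|-Cn|\tau(v)|\\&\ge\frac14\|u\|^2+\frac{\alpha^2}{8n}\tau(v)^2-C_1n .\end{aligned} \tag{6}$$
The constant $C_1$ does not depend on $\alpha_0$, because only $\alpha\ge n$ was used.

For $c=z_\star$ we have $\tau(v)\ge1/2$, so (6) is nonnegative once $\alpha_0^2\ge32C_1$. If the $x$-part of $c$ has norm at least $\rho+2\sqrt{C_1n}$, then $P(c)=0$ and $\|u\|^2\ge4C_1n$, so (6) is again nonnegative. This proves parts 2 and 3.

On $\mathcal N$, the factor $\chi(\tau)$ is locally equal to $1$. There $\nabla_yF=\nabla q$, and $\nabla_xF$ is $\nabla Q$ plus a linear combination of $\nabla h(x)$ and $x$. Since $\partial_ih(x)=0$ when $x_i=0$, the chain property follows.

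It remains to bound the gradient on $\mathcal N$. If $\|x\|<\rho/4$, then $\nabla_xF=\nabla H$ and Lemma 2.2 applies. Otherwise,
$$\|\nabla_xF\|\ge\rho/4-1-(2+\|\chi'\|_\infty)\sqrt n\ge1.\qquad\blacksquare$$

### 3.2 Proof of Theorem 3.1

Let $n=\max\{10N,n_0\}$. Here $n_0\ge4$ is a universal constant such that $2^{-\lfloor n/2\rfloor}(1+\alpha_0\sqrt n)\le\eta$ for all $n\ge n_0$. For small universal constants $c_1,c_2\in(0,1]$, set
$$G'=\max\Big\{\frac GN,\ \min\{G,Lw^2\}\Big\},\qquad\alpha=\alpha_0n\sqrt{\frac G{G'}},\qquad\lambda^2=\frac{c_1G'}{Ln},$$
and define $f(z)=c_2L\lambda^2F(z/\lambda)$. Note that $\alpha_0n\le\alpha\le\alpha_0n^{3/2}$.

By Lemma 3.2, $f$ is $L$-smooth for small $c_2$. For small $c_1$,
$$f(0)-f_\star\le c_1\alpha_0^2G\le\Delta,\qquad\|X_\star\|^2\le3c_1\alpha_0^2Gn^2/L\le R^2 .$$
Also $\|\nabla f(0)\|/L\le\lambda(1+\alpha/n)\le\lambda(1+\alpha_0\sqrt n)$. By Lemma 2.1, it therefore suffices to check the condition on centers and to bound the gradient on $\lambda\mathcal N$.

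Suppose $Lw^2\ge G/N$. Then $G'\le Lw^2$, and every point is within $C\lambda\sqrt n\le w$ of a center, for small $c_1$. On $\lambda\mathcal N$,
$$\|\nabla f\|^2\ge(c_2L\lambda\eta/2)^2\ge\frac{LG'}{CN}\ge\frac{\mathcal E_N}{2C}.$$

Suppose instead that $Lw^2<G/N$. Delete $P$ from $F$. The resulting $f$ is convex and satisfies the same bounds on smoothness, initial gap, distance, and initial gradient. It has the same chain. By (4), on $\lambda\mathcal N$,
$$\|\nabla f\|^2\ge\frac{c_2^2L^2\lambda^2\alpha^2}{36n^3}\ge\frac{LG}{CN^2}\ge\frac{\mathcal E_N}{2C}.\qquad\blacksquare$$

## 4. Matching upper bound via linear tilts

**Theorem 4.1.** *For all $L,\Delta,R,w$ and $N\ge1$, there is a deterministic span method, given these parameters, whose output satisfies $\|\nabla f\|^2\le C\mathcal E_N$ for every $f\in\mathcal F(L,\Delta,R,w)$. It uses at most $N$ gradients and $O(N\log(N+1))$ function values.*

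The method repeatedly reduces the optimality gap. It does so either by moving the iterate or by subtracting a small linear function from the objective. We need two lemmas. The first converts nearby centers into approximate convexity.

**Lemma 4.2.** *If $f\in\mathcal F(L,\Delta,R,w)$, then $D_f(y,x)\ge-Lw^2/2$ for all $x,y$.*

*Proof.* Let $g=\nabla f(y)-\nabla f(x)$, and let $c$ be a center within $w$ of $y-g/L$. By smoothness,
$$0\le D_f(c,x)\le D_f(y,x)+\langle g,c-y\rangle+\frac L2\|c-y\|^2\le D_f(y,x)+\frac L2\Big\|c-y+\frac gL\Big\|^2.\qquad\blacksquare$$

The second is a discrete counterpart of (1) in which the point $c$ is left free. It is the segment-search method of Nesterov et al. (2021), with bisection in the spirit of Hinder et al. (2020). Appendix C gives a proof.

**Lemma 4.3.** *Let $\phi$ be $L$-smooth. From any point $x$, a span method using $k$ gradients and $O(k\log(k+1))$ values computes a point $x'$ and a convex combination $\ell$ of tangent planes of $\phi$ such that*
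$$\phi(x')\le\ell(c)+\frac{4L}{k^2}\|c-x\|^2\qquad\text{for all }c. \tag{7}$$

*Proof of Theorem 4.1.* If $N<16$, output $X_0$, where $\|\nabla f\|^2\le\min\{2L\Delta,L^2R^2\}\le C\mathcal E_N$. Otherwise let $k=\lfloor N/16\rfloor$ and $\delta=Lw^2/2$.

*Initial phase.* Since $X_\star$ is a center, every tangent plane of $f$ is at most $f_\star$ there. So either $X_0$ or the output of Lemma 4.3 gives a point $x$ with
$$f(x)-f_\star\le\Gamma_0:=\min\{\Delta,4LR^2/k^2\}\le CG .$$

*Moving or tilting.* Put $\Gamma_j=(3/4)^j\Gamma_0$. At stage $j$ we hold a point $x$ and a function $\phi=f-\langle v,\cdot\rangle$ with $\phi(x)-\inf\phi\le\Gamma_j$. Initially $v=0$. Stop at the first $J$ with $\Gamma_J\le\max\{4\delta,\Gamma_0/k\}$.

At a stage $j<J$, apply Lemma 4.3 to $\phi$ with $k_j=\lceil0.9^jk\rceil$ gradients. If $\phi(x')\le\phi(x)-\Gamma_j/2$, replace $x$ by $x'$. The gap is then at most $\Gamma_{j+1}$.

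Otherwise let $b=\nabla\ell$. Minimizing (7) over $c$ gives
$$\ell(x)\ge\phi(x)-\frac{\Gamma_j}2+\frac{k_j^2}{16L}\|b\|^2. \tag{8}$$
Since $D_\phi=D_f$, Lemma 4.2 gives $\ell\le\phi+\delta\le\phi+\Gamma_j/4$ everywhere. At the point $x$, this and (8) yield $\|b\|^2\le12L\Gamma_j/k_j^2$. At an arbitrary point $c$, they yield
$$\phi(c)-\langle b,c-x\rangle\ge\ell(x)-\Gamma_j/4\ge\phi(x)-\Gamma_{j+1}.$$
So we keep $x$ and replace $v$ by $v+b$, and the invariant is preserved.

The accumulated tilt satisfies
$$\|v\|\le\frac{\sqrt{12L\Gamma_0}}k\sum_{j\ge0}\bigg(\frac{\sqrt{3/4}}{0.9}\bigg)^j\le\frac{C\sqrt{L\Gamma_0}}k .$$

*Final phase.* Run $k$ steps of gradient descent on $\phi$ with step size $1/L$. Output the evaluated point with the smallest $\|\nabla\phi\|$. There $\|\nabla\phi\|^2\le2L\Gamma_J/k$, and $\Gamma_J\le\min\{\Gamma_0,4\delta\}+\Gamma_0/k$. Hence
$$\|\nabla f\|^2\le2\|v\|^2+2\|\nabla\phi\|^2\le C\mathcal E_N .$$
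Since $J\le4k$, the number of gradients is at most $k+(10k+J)+k\le N$. All iterates and tilts lie in the span of earlier gradients of $f$. $\blacksquare$

**Flows.** For $w=\infty$ and $\sqrt L\,T\ge1$, the lower bound of Theorem 3.1 for flows has order
$$\frac{\sqrt L}{T}\min\Big\{\Delta,\frac{R^2}{T^2}\Big\}. \tag{9}$$
This order is attained by $\min_{t\le T}\|\nabla f(X(t))\|^2$ for a suitable flow. By (1), we can reach a gap of at most $\Gamma=\min\{\Delta,8R^2/T^2\}$ by time $T/2$. Then restart from rest with $\ddot X+\sqrt L\dot X+\nabla f(X)=0$.

Along this second phase, energy dissipation gives $\|\dot X\|^2\le2\Gamma$, $\|\nabla f\|^2\le2L\Gamma$, and $\int\|\dot X\|^2\le\Gamma/\sqrt L$. Take the inner product of the ODE with $\nabla f$ and integrate by parts. This gives $\int\|\nabla f\|^2\le4\sqrt L\,\Gamma$, and the claim follows.

## 5. Lower bounds under higher-order smoothness

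For $p\ge2$, let $\mathcal S_p(L,R)$ consist of the $C^{p+1}$ functions in $\mathcal F(L,\infty,R,\infty)$ with
$$\|\nabla^kf\|\le LR^{2-k},\qquad2\le k\le p+1,$$
in operator norm. Other fixed positive derivative bounds change only the constants below. Let $\nu_2=24/7$, and let $\nu_p=18/5$ for $p\ge3$.

**Theorem 5.1.** *Fix $p\ge2$.*

1. *The conclusions of Theorem 3.1 hold on $\mathcal S_p(L,R)$ with the lower bound $c_pL^2R^2/N^{\nu_p}$, where $c_p>0$ depends only on $p$.*
2. *For all sufficiently small $\epsilon$, a span method reaches $\|\nabla f\|\le\epsilon LR$ on $\mathcal S_p(L,R)$ with $O(\epsilon^{-7/12})$ gradients if $p=2$, and with $O(\epsilon^{-5/9}\log(1/\epsilon))$ gradients if $p\ge3$.*

The thin tube of Section 3 has large higher derivatives. Instead of cutting off the nonconvex term, we now switch on a compensating quadratic over a distance comparable to $R$.

*Proof of part 1.* Let $x_\star$ be the point with all $\bar x_i=1$, and let $z_\star=(x_\star,y_\star)$. Set $\alpha=\alpha_1K$, with a universal $\alpha_1\ge1$ chosen below. Put $\varrho=\alpha\sqrt n$, so that $\|z_\star\|\le2\varrho$. Define
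$$S=\frac1M\sum_{j=1}^K(s_j-1)^2,\qquad\xi=\frac{M^2S}{\varrho^2},\qquad P=\big(1-\chi(\tau)\big)\chi(\xi)\,S,$$
and let $F=H(x)+q(y)+P$. Then $F\ge0=F(z_\star)$.

The term $P$ vanishes near $\mathcal N$. So $V_0,\dots,V_m$ form a chain for $F$, and $\|\nabla F\|\ge\eta/(2M^{3/2})$ on $\mathcal N$.

*Star-convexity.* Write $\Lambda g=\langle\nabla g(z),z-z_\star\rangle-g(z)$. We must show $\Lambda F\ge0$. A quadratic form in $z-z_\star$ satisfies $\Lambda g=g$. This applies to $q$, to $S$, and to the first sum in $H$.

Let $B=1+2\|\chi'\|_\infty$. Direct differentiation gives
$$\Lambda P=\Big[\big(1-\chi(\tau)\big)\big(\chi(\xi)+2\xi\chi'(\xi)\big)-(\tau-1)\chi'(\tau)\chi(\xi)\Big]S\ge-BS .$$

The function $\mu(s)=s^2/(1+s^2/r^2)$ increases with $|s|$, and $\mu(1)\le1$. Hence $\Upsilon(s)\le\frac12(\mu(s)+1)(s-1)^2$, and
$$(s-1)\Upsilon'(s)-\Upsilon(s)\ge\tfrac12\big(\mu(s)-1\big)(s-1)^2 .$$
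Assume $r\ge r_0:=\sqrt{4B+6}$. Then $\frac12(\mu(s)-1)\ge B+1$ whenever $|s|\ge r_0$. Each index $j$ with $|s_j|<r_0$ contributes only a bounded deficit. So for a universal $C_2\ge1$,
$$\Lambda H\ge\max\{-S/2,\ (B+1)S-C_2K/M\}. \tag{10}$$
In particular, $\Lambda F\ge q+S-C_2K/M$. Take $\alpha_1^2=16C_2$ and consider three cases.

- If $\tau\le1/2$, then (4) gives $q\ge C_2K/M$.
- If $\xi\ge1/4$, then $S\ge\alpha^2K/(4M)\ge C_2K/M$.
- Otherwise $P=S$ locally, and (10) gives $\Lambda F\ge S/2$.

In each case $\Lambda F\ge0$, so $z_\star$ is a center.

*Derivatives.* Let $u$ be the vector of coordinates $M,2M,\dots,KM$ of $(x-x_\star)/\varrho$. Then
$$P=\frac{\varrho^2}{M^2}\big(1-\chi(y_n/\varrho)\big)\,\|u\|^2\chi(\|u\|^2).$$
Therefore $\|\nabla^kP\|\le C_k\varrho^{2-k}$, where $C_k$ denotes constants depending only on $k$. The quadratic parts of $H+q$ have Hessian norm at most $4$.

Next, $\Upsilon'(t)=r^3g_1(t/r)-r^2g_2(t/r)$, with $g_1(t)=t^3/(1+t^2)$ and $g_2(t)=t^2/(1+t^2)$. All derivatives of $g_1,g_2$ of positive order are bounded. So for $k\ge2$, the separable sum in $H$ has $k$th derivative of norm at most $C_kr^{4-k}M^{-1-k/2}$.

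Since $\varrho=\alpha_1K^{3/2}M^{1/2}$, we conclude that $\|\nabla^kF\|\le C_k\varrho^{2-k}$ provided
$$r^{4-k}K^{3(k-2)/2}\le C_kM^2. \tag{11}$$
We choose the parameters as follows.

- For $p=2$, take $r=r_0$ and $M=\lceil K^{3/4}\rceil$. Then (11) holds for $k=2,3$, and $M\le Cn^{3/7}$.
- For $p\ge3$, take $r=r_0K^{3/2}$ and $M=\lceil K^{3/2}\rceil$. Then (11) holds for all $k\ge2$, and $M\le Cn^{3/5}$.

*Scaling.* Choose the least $K\ge4$ for which $n\ge10N$ and $2^{-\lfloor n/2\rfloor}(1+\alpha_1)\le\eta$. Then $n\le CN$. Set $\lambda=R/(2\varrho)$ and $f(z)=c'L\lambda^2F(z/\lambda)$, with $c'\le1$ small depending on $p$.

Then $f\in\mathcal S_p(L,R)$ and $\|\nabla f(0)\|/L\le\lambda(1+\alpha_1)$. On $\lambda\mathcal N$,
$$\|\nabla f\|^2\ge\frac{c'^2L^2R^2}{C\varrho^2M^3}\ge\frac{c'^2L^2R^2}{Cn^3M}\ge\frac{c_pL^2R^2}{N^{\nu_p}} .$$
Lemma 2.1 completes the proof. $\blacksquare$

*Proof of part 2.* Rescale to $L=R=1$. We use two published guarantees for span methods on nonconvex functions. Both assume unit derivative bounds, an initial gap of at most $\Gamma\le1$, and $\epsilon$ below a universal constant. The number of gradients needed to reach $\|\nabla f\|\le\epsilon$ is:

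- $O(\Gamma\epsilon^{-7/4})$, if the gradient and Hessian are Lipschitz and $\epsilon^{3/2}\le\Gamma$ (Li and Lin, 2023);
- $O(\Gamma\epsilon^{-5/3}\log(1/\epsilon))$, if the gradient and third derivative are Lipschitz and $\epsilon^{4/3}\le\Gamma$ (Carmon et al., 2017).

Lemma 4.3 first reaches gap $\Gamma$ with $O(\Gamma^{-1/2})$ gradients. Take $\Gamma=\epsilon^{7/6}$ in the first case and $\Gamma=\epsilon^{10/9}$ in the second. $\blacksquare$

### 5.1 Discussion

**Accuracy required of the center.** By (2), the OGM-G rate $O(L\Delta/N^2)$ is achievable with $R=\infty$ exactly when $w=O(\sqrt{\Delta/(LN)})$. With $\Delta=\infty$, the rate $O(L^2R^2/N^4)$ is achievable exactly when $w=O(R/N^{3/2})$. Once $w\ge R/N$, all the additional centers together improve on the single center $X_\star$ by at most a constant factor.

**Dependence on $L$.** The continuous-time gradient bounds of Suh et al. do not involve $L$. In contrast, (9) diverges as $L\to\infty$. Under star-convexity alone, no flow has a dimension-free gradient bound that depends only on $\Delta$, $R$, and $T$.

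**Limitations.** The lower bounds use dimension proportional to $N$. They do not cover randomized methods that leave the span of past gradients. If function values are charged as queries, Theorems 3.1 and 4.1 match only up to logarithmic factors. A logarithmic gap also remains in Theorem 5.1 for $p\ge3$.

## 6. Conclusion

A center at the minimizer is enough to accelerate function values, but it does not give the gradient-norm rates of OGM-G. On high-dimensional smooth star-convex functions, an accelerated phase followed by plain gradient descent is optimal among span methods, up to a constant. Formula (2) describes how the convex rates return as more centers become available.

Our hard functions need not have convex sublevel sets. Whether star-convexity together with quasiconvexity allows a rate better than $N^{-3}$ is a question for future work.

## A. Proof of Lemma 2.1

Part 1 follows by induction, since $x_k\in V_k$.

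For part 2, let $u_0,\dots,u_{N-1}$ be the queries and $u_N$ the output. After seeing $u_k$ with $k<N$, define $U$ on $V_{k+1}\cap V_k^\perp$, with range orthogonal to $UV_k$ and to $u_0,\dots,u_k$. After seeing $u_N$, define $U$ on $V_N^\perp$, with range orthogonal to $UV_N$ and to all the $u_k$. Dimension $d+N+1$ leaves enough room.

Then $U^\top u_k\in V_k$ for every $k$. The answers $f(U^\top u_k)$ and $U\nabla f(U^\top u_k)$ use only the part of $U$ defined by that time, so the construction is consistent.

For part 3, let $\sigma_j(t)=\operatorname{dist}(X(t),V_j)$. Iterating the inequality
$$\sigma_0(t)\le2\int_0^t(t-s)\big(\|\nabla f(0)\|+L\sigma_0(s)\big)\,ds$$
gives the case $j=0$ of
$$\sigma_j(t)\le\frac{\|\nabla f(0)\|}L\sum_{i>j}\frac{(2Lt^2)^i}{(2i)!}.$$
The chain property and smoothness give $\operatorname{dist}(\nabla f(x),V_{j+1})\le L\operatorname{dist}(x,V_j)$. Hence $\sigma_{j+1}(t)\le2L\int_0^t(t-s)\sigma_j(s)\,ds$, and the bound follows for all $j\le m$ by induction.

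For $j=m$, the sum is at most $4^{-m}e^{2\sqrt{2L}\,T}$. This is at most $2^{-m}$ because $\sqrt L\,T\le m/5$. $\blacksquare$

## B. Proof of Lemma 2.2

Let $d_i=s_i-s_{i+1}$ for $0\le i<K$. For $1\le i<K$, let
$$e_i=d_i-d_{i-1}+\Upsilon'(s_i).$$
Consider the direction $v$ that changes each $\bar x_l$ at rate $\max\{0,1-|l-iM|/M\}$. It satisfies $\|v\|^2\le3M$ and $\langle\nabla H(x),v\rangle=e_i/M$. So it suffices to find an $i$ with $|e_i|>\eta$. Suppose there is none.

For every $r\ge1$ we have
$$\Upsilon'\le0\ \text{ on }(-\infty,1],\qquad\Upsilon'\le-1\ \text{ on }(-\infty,-1],\qquad\Upsilon'\le-\tfrac1{34}\ \text{ on }[\tfrac14,\tfrac12].$$

First, every $s_i$ exceeds $-1$. Otherwise the minimum is attained at an interior index $i$. There $d_i\le0\le d_{i-1}$, so $e_i\le-1$.

Let $j$ be the last index with $s_j\ge1/2$. It exists because $s_0=1$, and it satisfies $j\le K-2$ and $d_j>0$. Either $s_{j+1}<1/4$, so that $d_j>1/4$, or $\Upsilon'(s_{j+1})\le-1/34$. In both cases
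$$d_{j+1}=d_j-\Upsilon'(s_{j+1})+e_{j+1}\ge\tfrac1{34}-\eta>\tfrac1{40}.$$

For $j<i<K$ we also have $d_i\ge d_{i-1}-\eta$. Thus $d_i\ge1/80$ for $j<i\le\min\{j+126,K-1\}$. Since $d_{K-1}\le2\eta$, this forces $j+126<K-1$. But then
$$s_{j+127}<\frac12-\frac{126}{80}<-1,$$
a contradiction. $\blacksquare$

## C. Proof of Lemma 4.3

Set $x_0=z_0=x$ and
$$a_i=\frac{i+1}{4L},\qquad A_i=\sum_{j<i}a_j=\frac{i(i+1)}{8L},\qquad\varepsilon=\frac1{8k^3}.$$
At step $i=0,\dots,k-1$, we find $y_i\in[x_i,z_i]$ such that, with $g_i=\nabla\phi(y_i)$,
$$\phi(y_i)\le\phi(x_i),\qquad\langle g_i,z_i-y_i\rangle\ge-\varepsilon L\|z_i-x_i\|^2. \tag{12}$$

To do so, let $\varphi(\theta)=\phi(x_i+\theta(z_i-x_i))$. If $\varphi(1)\le\varphi(0)$, take $y_i=z_i$. Otherwise bisect $[0,1]$, maintaining $\varphi(\theta_-)\le\varphi(0)<\varphi(\theta_+)$, until $\theta_+-\theta_-\le\varepsilon$. The derivative $\varphi'$ is positive somewhere in this interval, so $\varphi'(\theta_-)\ge-\varepsilon L\|z_i-x_i\|^2$. The point with parameter $\theta_-$ satisfies (12). The search uses $O(\log(k+1))$ values and no gradients.

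Then update
$$x_{i+1}=y_i-g_i/L,\qquad z_{i+1}=z_i-a_ig_i .$$
Let $\ell_i$ be the tangent plane at $y_i$, and let $\psi_i(c)=\frac12\|c-x\|^2+\sum_{j<i}a_j\ell_j(c)$. Its minimizer is $z_i$, and
$$\min\psi_{i+1}=\min\psi_i+a_i\ell_i(z_i)-\tfrac12a_i^2\|g_i\|^2 .$$

Put $E_i=A_i\phi(x_i)-\min\psi_i$, so that $E_0=0$. The descent inequality, the bound $A_{i+1}/(2L)\ge a_i^2$, and (12) give
$$E_{i+1}-E_i\le-\tfrac12a_i^2\|g_i\|^2+\varepsilon La_i\|z_i-x_i\|^2 .$$

Let $\Sigma=\sum_{i<k}a_i^2\|g_i\|^2$. Since $\|z_{i+1}-x_{i+1}\|\le\|z_i-x_i\|+4a_i\|g_i\|$, we have $\|z_i-x_i\|^2\le16k\Sigma$. Summing over $i$ and using $LA_k\le k^2/4$ gives
$$E_k\le-\Sigma/2+4\varepsilon k^3\Sigma=0 .$$
Take $x'=x_k$ and $\ell=A_k^{-1}\sum_{i<k}a_i\ell_i$. Since $1/(2A_k)\le4L/k^2$, inequality (7) follows. $\blacksquare$
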